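\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for parallel extragradient-proximal\\ methods for split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hieu proved a weak and a strong convergence theorem for two parallel extragradient-proximal methods for split equilibrium problems in Hilbert spaces. We give a short proof of both theorems for the full range of parameters. It rests on an estimate for a single iteration: the decrease of the squared distance to a solution controls all residuals at once, including those of the subproblems whose output is discarded. The proof starts from the relations that define the iterates and quotes no extragradient or resolvent estimate.
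\end{abstract}

\section{Introduction}\label{intro}
Throughout, $H_1$ and $H_2$ are real Hilbert spaces, the sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is linear and bounded, with adjoint $A^*$. For a bifunction $f:C\times C\to\R$, the solutions of the equilibrium problem \cite{BO} form the set
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
Given $f_1,\ldots,f_N:C\times C\to\R$ and $F_1,\ldots,F_M:Q\times Q\to\R$, the split equilibrium problem (SEP) asks for a point of
$$\Omega=\Big\{p\in\bigcap_{i=1}^N EP(f_i,C):\ Ap\in\bigcap_{j=1}^M EP(F_j,Q)\Big\}.$$
When all the bifunctions vanish, this is the split feasibility problem $p\in C$, $Ap\in Q$.

He \cite{He} solved monotone SEPs by using resolvents in both spaces. To allow a pseudomonotone bifunction in $H_1$, Dinh, Son and Anh \cite{DSA} used there the extragradient step \cite{Ko,QMH}
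$$
\begin{cases}
y_n=\arg\min\{\lambda f(x_n,y)+\frac12\|y-x_n\|^2:y\in C\},\\
z_n=\arg\min\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2:y\in C\}.
\end{cases}
$$
Their results concern $N=M=1$. Hieu \cite{Hieu} treated arbitrary $N$ and $M$ by solving the subproblems in parallel and keeping, in each space, the output that moves furthest. He proved that this method converges weakly, and that a shrinking projection variant in the sense of \cite{TTK} converges strongly. Related parallel methods were later studied in \cite{KD}.

The proofs in \cite{DSA,Hieu} follow a common plan. They quote two extragradient estimates \cite{Anh}, the firm nonexpansiveness of the resolvent and the description of its fixed points \cite{CH}, an inequality comparing resolvents with different parameters \cite{He}, and Opial's condition \cite{Op}. The residuals are shown to vanish one after another, and then the limit is identified. Both tasks are carried out twice, once for each algorithm. Another available tool is the calculus of strongly quasi-nonexpansive operators and demiclosedness \cite{Ce}, but these properties would first have to be verified for the equilibrium steps.

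Here we prove both theorems of \cite{Hieu} without that apparatus. We write down one inequality with a free test point for each space (Lemma \ref{test}) and obtain what is needed by choosing this point. Testing at $y_n$ shows that $\|y_n-x_n\|$ and $\|z_n-x_n\|$ are comparable, so the selected subproblem controls all the others. Testing at a solution then bounds every residual by the progress made in one iteration (Lemma \ref{descent}). This single estimate replaces the chains of limits. Leaving the test point arbitrary identifies the weak cluster points (Lemma \ref{cluster}), with no comparison of resolvents. The three lemmas do not depend on how $x_{n+1}$ is chosen, so they serve both algorithms, and each theorem follows in a few lines.

The simplification lies in this arrangement. The individual devices are known, and we prove each one where it is used. Lemma \ref{three} is the usual three-point inequality, cf.\ \cite{CT}. Inequality \eqref{testf} goes back to the computation in \cite{QMH}; see \cite{Ne} for variational inequalities. A form of it appears in \cite[Lemma 3.5]{Hieu2}, where it is added to the quoted estimates and used only to identify limits. For variational inequalities, the comparison of $\|y_n-x_n\|$ with $\|z_n-x_n\|$ is a familiar consequence of the nonexpansiveness of projections. Estimate \eqref{land} is the standard one for a Landweber step \cite{Ce,CS}. We also use Minty's argument \cite{Mi,BO}, the inner product proof of Opial's lemma \cite{BC}, and the Cauchy argument for nested sets as in \cite{DSA,Hieu}.

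Section \ref{pre} fixes the hypotheses and proves the three-point inequality. The algorithms and their convergence proofs are in Section \ref{main}.

\section{Preliminaries}\label{pre}
We write $\rightharpoonup$ for weak convergence and $P_K(x)$ for the unique point of a set $K$ nearest to $x$. We use the textbook facts that bounded sequences in a Hilbert space have weakly convergent subsequences, that weakly convergent sequences are bounded, and that closed convex sets are weakly closed. By the last fact, a convex lower semicontinuous function on such a set is weakly lower semicontinuous.

\begin{definition}
Let $K$ be a subset of a Hilbert space. We call $f:K\times K\to\R$
\begin{itemize}
\item[i.] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
\item[ii.] \emph{pseudomonotone} if $f(y,x)\le0$ whenever $f(x,y)\ge0$;
\item[iii.] \emph{Lipschitz-type continuous} with constants $c_1,c_2>0$ if, for all $x,y,z\in K$,
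$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
\end{itemize}
\end{definition}

\noindent\textbf{Condition 1} (for $f:C\times C\to\R$)
\begin{itemize}
\item[(A1)] $f$ is pseudomonotone and vanishes on the diagonal;
\item[(A2)] $f$ is Lipschitz-type continuous with constants $c_1,c_2$;
\item[(A3)] $\limsup_n f(x_n,y)\le f(x,y)$ whenever $y\in C$ and $x_n\rightharpoonup x$ in $C$;
\item[(A4)] each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
\end{itemize}

\noindent\textbf{Condition 2} (for $F:Q\times Q\to\R$)
\begin{itemize}
\item[(B1)] $F$ is monotone and vanishes on the diagonal;
\item[(B2)] $\limsup_{s\downarrow0}F((1-s)x+sz,y)\le F(x,y)$ for all $x,y,z\in Q$;
\item[(B3)] each function $F(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}

These are the hypotheses of \cite{Hieu}, except that the joint weak continuity of $f$ assumed there is replaced by its consequence (A3), as in \cite{Hieu2}.

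\begin{lemma}\label{three}
Let $K$ be a convex subset of a real Hilbert space $H$, let $g:K\to\R$ be convex, and let $x\in H$. If $u$ minimizes $\varphi=g+\|\cdot-x\|^2$ over $K$, then
$$\varphi(u)+\|v-u\|^2\le\varphi(v),\qquad v\in K.$$
In particular, if $K$ is also nonempty and closed, then
\begin{equation}\label{proj}
\|P_K(x)-x\|^2+\|v-P_K(x)\|^2\le\|v-x\|^2,\qquad v\in K.
\end{equation}
\end{lemma}
\begin{proof}
For $0<s<1$, the convexity of $g$ and expansion of the square give
$$\varphi(u)\le\varphi((1-s)u+sv)\le(1-s)\varphi(u)+s\varphi(v)-s(1-s)\|v-u\|^2.$$
Subtract $(1-s)\varphi(u)$, divide by $s$ and let $s\downarrow0$. For \eqref{proj}, take $g=0$.
\end{proof}

\section{Main results}\label{main}
In this section every $f_i$ satisfies Condition 1, every $F_j$ satisfies Condition 2, and $\Omega\ne\emptyset$. Since (A2) remains true when its constants are increased, we use the same $c_1,c_2$ for all $f_i$. The indices $i$ and $j$ always range over $1,\ldots,N$ and $1,\ldots,M$.

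\begin{algorithm}[Parallel extragradient-proximal method \cite{Hieu}]\label{alg1}\mbox{}\\
\textbf{Initialization.} Take $x_0\in C$ and parameters with
$$0<\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad r_n\ge d>0,\qquad \mu>0,\qquad \mu\|A\|^2<2.$$
For $n=0,1,\ldots$ perform the following steps.\\
\textbf{Step 1.} For each $i$, compute
$$
\begin{cases}
y_n^i=\arg\min\{\lambda f_i(x_n,y)+\frac12\|y-x_n\|^2:y\in C\},\\
z_n^i=\arg\min\{\lambda f_i(y_n^i,y)+\frac12\|y-x_n\|^2:y\in C\}.
\end{cases}
$$
\textbf{Step 2.} Let $\bar z_n$ be any of the points $z_n^i$ for which $\|z_n^i-x_n\|$ is largest.\\
\textbf{Step 3.} For each $j$, compute the resolvent $w_n^j=T_{r_n}^{F_j}(A\bar z_n)$, that is, the point $w_n^j\in Q$ with
\begin{equation}\label{res}
F_j(w_n^j,u)+\frac1{r_n}\langle u-w_n^j,\,w_n^j-A\bar z_n\rangle\ge0\quad\text{for all } u\in Q.
\end{equation}
\textbf{Step 4.} Let $\bar w_n$ be any of the points $w_n^j$ for which $\|w_n^j-A\bar z_n\|$ is largest.\\
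\textbf{Step 5.} Put $t_n=P_C(\bar z_n+\mu A^*(\bar w_n-A\bar z_n))$.\\
\textbf{Step 6.} Put $x_{n+1}=t_n$.
\end{algorithm}

By (A4), the objectives in Step 1 are lower semicontinuous, coercive and strongly convex, so each has exactly one minimizer. Under Condition 2, problem \eqref{res} has exactly one solution \cite[Lemma 2.12]{CH}. These two facts serve only to define the algorithm and play no further role.

In the next three lemmas, $\{x_n\}$ is an \emph{arbitrary} sequence in $C$, and the other points are computed from it by Steps 1--5. Put $\theta=\sqrt{2\lambda c_1}\in(0,1)$, and let
$$R_n=\max_{i,j}\big\{\|y_n^i-x_n\|,\ \|z_n^i-x_n\|,\ \|w_n^j-A\bar z_n\|\big\}$$
be the largest residual. Thus
\begin{equation}\label{track}
\|y_n^i-x_n\|\le R_n,\qquad \|z_n^i-x_n\|\le R_n,\qquad \|w_n^j-Ax_n\|\le(1+\|A\|)R_n.
\end{equation}

\begin{lemma}\label{test}
For all $v\in C$ and $u\in Q$,
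\begin{align}
\|z_n^i-v\|^2+(1-\theta^2)\|y_n^i-x_n\|^2&\le\|x_n-v\|^2+2\lambda f_i(y_n^i,v),\label{testf}\\
r_nF_j(u,w_n^j)&\le\langle u-w_n^j,\,w_n^j-A\bar z_n\rangle.\label{testF}
\end{align}
\end{lemma}
\begin{proof}
We omit the indices. Apply Lemma \ref{three} to the two programs in Step 1, with test points $z$ and $v$, respectively:
\begin{align*}
2\lambda f(x,y)+\|y-x\|^2+\|z-y\|^2&\le2\lambda f(x,z)+\|z-x\|^2,\\
2\lambda f(y,z)+\|z-x\|^2+\|v-z\|^2&\le2\lambda f(y,v)+\|v-x\|^2.
\end{align*}
Their sum gives \eqref{testf}, because (A2) and $2\lambda c_2<1$ imply
$$2\lambda\big(f(x,y)+f(y,z)-f(x,z)\big)\ge-\theta^2\|y-x\|^2-\|z-y\|^2.$$
Inequality \eqref{testF} follows from \eqref{res} and $F(u,w)\le-F(w,u)$.
\end{proof}

\begin{lemma}\label{descent}
There is $\delta>0$ such that, for all $n$ and all $q\in\Omega$,
$$\|t_n-q\|\le\|\bar z_n-q\|\le\|x_n-q\|\qquad\text{and}\qquad \delta R_n^2\le\|x_n-q\|^2-\|t_n-q\|^2.$$
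\end{lemma}
\begin{proof}
Put $\alpha=(1-\theta)/(1+\theta)>0$, $\beta=\mu(2-\mu\|A\|^2)>0$ and $e_n=\bar w_n-A\bar z_n$.

Take $v=y_n^i$ in \eqref{testf}. This gives $\|z_n^i-y_n^i\|\le\theta\|y_n^i-x_n\|$, and so
\begin{equation}\label{comp}
(1-\theta)\|y_n^i-x_n\|\le\|z_n^i-x_n\|\le(1+\theta)\|y_n^i-x_n\|.
\end{equation}

Take $v=q$ in \eqref{testf}, with the index selected in Step 2. Pseudomonotonicity gives $f_i(y_n^i,q)\le0$, so the right half of \eqref{comp} yields
\begin{equation}\label{extra}
\|\bar z_n-q\|^2\le\|x_n-q\|^2-\alpha\|\bar z_n-x_n\|^2.
\end{equation}

Take $u=Aq$ in \eqref{testF}, with the index selected in Step 4. The left side is nonnegative, so $0\le\langle A(q-\bar z_n)-e_n,e_n\rangle$, that is, $\langle\bar z_n-q,A^*e_n\rangle\le-\|e_n\|^2$. Using \eqref{proj} and expanding the square, we get
\begin{equation}\label{land}
\|t_n-q\|^2\le\|\bar z_n-q+\mu A^*e_n\|^2\le\|\bar z_n-q\|^2-\beta\|e_n\|^2.
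\end{equation}

Finally, Steps 2 and 4 and the left half of \eqref{comp} give $(1-\theta)R_n\le\max\{\|\bar z_n-x_n\|,\|e_n\|\}$. Hence \eqref{extra} and \eqref{land} prove both assertions, with $\delta=(1-\theta)^2\min\{\alpha,\beta\}$.
\end{proof}

\begin{lemma}\label{cluster}
If $R_n\to0$ and a subsequence $\{x_m\}$ converges weakly to $p$, then $p\in\Omega$.
\end{lemma}
\begin{proof}
By \eqref{track}, $y_m^i\rightharpoonup p$ and $w_m^j\rightharpoonup Ap$. In particular, $p\in C$ and $Ap\in Q$. For $v\in C$ and $u\in Q$, Lemma \ref{test} and the Cauchy--Schwarz inequality give
\begin{align*}
2\lambda f_i(y_m^i,v)&\ge\|z_m^i-v\|^2-\|x_m-v\|^2\ge-2R_m\|x_m-v\|\to0,\\
F_j(u,w_m^j)&\le d^{-1}R_m\|u-w_m^j\|\to0.
\end{align*}
The first line and (A3) show that $p\in EP(f_i,C)$. The second line and (B3) show that $F_j(u,Ap)\le0$ for all $u\in Q$. Apply this to $u_s=(1-s)Ap+su$, where $0<s<1$. By convexity,
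$$0=F_j(u_s,u_s)\le(1-s)F_j(u_s,Ap)+sF_j(u_s,u)\le sF_j(u_s,u).$$
Thus $F_j(u_s,u)\ge0$, and (B2) gives $F_j(Ap,u)\ge0$. Hence $Ap\in EP(F_j,Q)$.
\end{proof}

\begin{theorem}[Weak convergence; {\cite[Theorem 1]{Hieu}}]\label{weak}
Suppose that each $f_i$ satisfies Condition 1, each $F_j$ satisfies Condition 2, and $\Omega\ne\emptyset$. Then there is $p\in\Omega$ such that the iterates of Algorithm \ref{alg1} satisfy $x_n,y_n^i,z_n^i\rightharpoonup p$ and $w_n^j\rightharpoonup Ap$ for all $i,j$.
\end{theorem}
\begin{proof}
\textbf{Claim 1.} \emph{$\{x_n\}$ is bounded, $R_n\to0$, and all weak subsequential limits of $\{x_n\}$ lie in $\Omega$.}

Since $x_{n+1}=t_n$, Lemma \ref{descent} shows that $\|x_n-q\|$ is nonincreasing, hence convergent, for each $q\in\Omega$, and therefore that $R_n\to0$. Now Lemma \ref{cluster} applies.

\smallskip\noindent
\textbf{Claim 2.} \emph{Any two weak subsequential limits $p,p'$ coincide.}

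As $p,p'\in\Omega$, the sequence
$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$
converges. Computing its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$.

\smallskip
Thus $x_n\rightharpoonup p\in\Omega$, and \eqref{track} gives the other limits.
\end{proof}

The strongly convergent method differs only in its last step.

\begin{algorithm}[Parallel hybrid extragradient-proximal method \cite{Hieu}]\label{alg2}\mbox{}\\
\textbf{Initialization and Steps 1--5.} As in Algorithm \ref{alg1}, with $C_0=C$.\\
\textbf{Step 6.} Put
$$C_{n+1}=\{v\in C_n:\|t_n-v\|\le\|\bar z_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}(x_0).$$
\end{algorithm}

\begin{theorem}[Strong convergence; {\cite[Theorem 2]{Hieu}}]\label{strong}
Under the hypotheses of Theorem \ref{weak}, the set $\Omega$ has a unique point $p=P_\Omega(x_0)$ nearest to $x_0$, and the iterates of Algorithm \ref{alg2} satisfy $x_n,y_n^i,z_n^i,t_n\to p$ and $w_n^j\to Ap$ in norm for all $i,j$.
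\end{theorem}
\begin{proof}
\textbf{Claim 1.} \emph{The sequence $\{x_n\}$ is well defined and converges in norm to some point $p$.}

After squaring, both inequalities defining $C_{n+1}$ are affine in $v$, and by Lemma \ref{descent} they hold on $\Omega$. By induction, each $C_n$ is closed and convex, $\Omega\subset C_n\subset C$, and $x_n=P_{C_n}(x_0)$ is defined. By \eqref{proj},
\begin{equation}\label{nest}
\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2,\qquad v\in C_n.
\end{equation}
Taking $v\in\Omega$ shows that $\|x_n-x_0\|$ is bounded. Taking $v=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence.

\smallskip\noindent
\textbf{Claim 2.} \emph{$t_n\to p$, $R_n\to0$ and $p=P_\Omega(x_0)$.}

Since $x_{n+1}\in C_{n+1}$, we have $\|t_n-x_{n+1}\|\le\|x_n-x_{n+1}\|\to0$. So $t_n$ and $x_n$ have the same limit $p$. Lemma \ref{descent} now gives $R_n\to0$, and Lemma \ref{cluster} gives $p\in\Omega$. Letting $n\to\infty$ in \eqref{nest}, we see that $\|v-x_0\|>\|p-x_0\|$ for every $v\in\Omega$ other than $p$.

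\smallskip
The other limits again follow from \eqref{track}.
\end{proof}

\begin{corollary}
For one bifunction $f$ satisfying Condition 1 and one bifunction $F$ satisfying Condition 2, with $\Omega\ne\emptyset$, the conclusions of Theorems \ref{weak} and \ref{strong} hold with Steps 2 and 4 replaced by $\bar z_n=z_n$ and $\bar w_n=w_n$.
\end{corollary}
\begin{proof}
This is the case $N=M=1$.
\end{proof}

\section*{Conclusions}
Both of Hieu's theorems follow from the test inequalities \eqref{testf} and \eqref{testF}, through the estimate $\delta R_n^2\le\|x_n-q\|^2-\|t_n-q\|^2$. Its right side tends to zero for the first algorithm because it telescopes, and for the second because $x_n$ and $t_n$ have the same limit. The residuals therefore need to be estimated only once, and the limit identified only once.

\end{document}
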